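# Convex Bilevel SGD Overfits without Smoothness: Tight Stability and Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang et al. (2024) bound the stability of single-timescale and two-timescale SGD for smooth bilevel problems, and state that smoothness can be relaxed to Hölder continuity of the gradient. This relaxation works for convex minimization and for convex-concave games. We show that it fails for bilevel optimization. If either gradient is only Hölder continuous, the generalization gap can stay bounded away from zero as the validation set grows. This happens even for jointly strongly convex objectives and an arbitrarily small total step size. We determine the worst-case stability and gap up to constant factors for every such pair of Hölder exponents. We also characterize the pairs of gradient moduli for which the gap vanishes. For convex objectives, zero empirical risk does not prevent the failure, and the optimal replacement for the smooth rate $O(1/m)$ is $\widetilde\Theta(\sqrt{d_1/m})$, where $m$ is the validation size and $d_1$ is the number of outer parameters.

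## 1 Introduction

We study the generalization of first-order methods for stochastic bilevel optimization (SBO):

$$
\min_{x\in\mathbb R^{d_1}}\mathbb E_\xi f(x,y^*(x);\xi)\quad\text{s.t.}\quad y^*(x)\in\arg\min_{y\in\mathbb R^{d_2}}\mathbb E_\zeta\, g(x,y;\zeta).\tag{1}
$$

In hyperparameter optimization, $\zeta$ is a training sample and $\xi$ is a validation sample. The concern is that tuning $x$ overfits the validation set.

Algorithmic stability is the usual way to rule this out. Following Hardt et al. (2016), it has been applied to unrolled differentiation (Bao et al., 2021) and implicit differentiation (Chen et al., 2024). Wang et al. (2024) give uniform stability lower bounds for such methods. Zhang et al. (2024) treat single-timescale SGD (SSGD) and two-timescale SGD (TSGD), which never reinitialize the inner variable. They consider, among other settings, objectives that are both jointly convex (C-C) or both jointly strongly convex (SC-SC).

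All of these stability bounds assume smoothness. Zhang et al. also convert stability into generalization for Hölder gradients, and their Remark 5 states that the smoothness of $f$ in their SSGD bound can be replaced by a Hölder condition. Single-level theory supports this expectation. For convex Lipschitz losses, $K$ steps of size $\eta$ on $m$ samples have stability $O(\eta\sqrt K+\eta K/m)$ (Bassily et al., 2020; see also Lei and Ying, 2020). Similar bounds hold for convex-concave games (Lei et al., 2021). These bounds vanish when $\eta K$ is fixed and $m,K\to\infty$.

Two convex objectives can behave differently. Take $f=|y-x/2|$ and $g=|x-y/2|$. On the ray $x=y>0$ we have $\partial_xf=\partial_yg=-1/2$, so an arbitrarily small displacement grows at constant speed. We measure this effect and show that it causes overfitting. Our contributions are as follows.

- We combine the two gradient moduli into one *coupled modulus*, and prove matching upper and lower bounds in terms of it (Theorem 1).
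- We obtain tight bounds for all Hölder exponents other than the smooth pair (Theorem 2), and the exact extent to which smoothness can be relaxed (Theorem 3).
- We show that a constant gap requires both levels to have dimension of order $m$, and we find the optimal dependence on $d_1$ up to logarithms (Theorem 4). Low noise does not remove the gap (Theorem 5).

The results relate to the closest work in three ways.

- *Quantity bounded.* Wang et al. (2024) bound uniform stability from below for hypergradient methods. Our lower bounds hold for the generalization gap itself, so they constrain every method of analysis.
- *Conditions on the objectives.* Instability that does not decay with the sample size is known for nonconvex gradient descent (Charles and Papailiopoulos, 2018). Lower bounds for convex losses (Amir et al., 2021; Schliserman et al., 2024; Livni, 2024; Vansover-Hager et al., 2025) exploit the discretization term $\eta\sqrt K$. Our objectives are convex, and our bounds persist as $\eta\sqrt K\to0$.
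- *Analysis tools.* We take the test loss built from nearly orthogonal vectors from Feldman (2016). Storing the sample in the iterate and decoding it by a maximum of affine functions comes from the convex lower bounds just cited; see also Burla and Livni (2026). Comparison with a population trajectory follows Amir et al. (2022), and our integral test is modelled on the uniqueness test of Osgood (1898). The new ingredients are the coupled modulus and a convex amplifier that alternates between the levels and attains it.

## 2 Problem Formulation

Write $z=(x,y)$, and let $S=(\xi_1,\dots,\xi_m)$ be an i.i.d. validation set, independent of the training set. The population risk $R(z)=\mathbb E f(z;\xi)$ is assumed finite. The empirical risk is $R_S(z)=\frac1m\sum_i f(z;\xi_i)$. Norms are Euclidean. Fix $L>0$.

**Definition 1 (Gradient Modulus).** A *modulus* is a nondecreasing function $\omega:(0,\infty)\to(0,2L]$ such that $\omega(s)/s$ is nonincreasing. A differentiable function $\varphi$ has gradient modulus $\omega$ if $\|\nabla\varphi(z)-\nabla\varphi(z')\|\le\omega(\|z-z'\|)$ for all $z\ne z'$.

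**Assumption 1 (Outer Function).** Each $f(\cdot;\xi)$ is nonnegative, jointly convex and $L$-Lipschitz, with gradient modulus $\omega_f$.

**Assumption 2 (Inner Function).** Each $g(\cdot;\zeta)$ is jointly convex and $L$-Lipschitz, with gradient modulus $\omega_g$.

No function on the whole space is both Lipschitz and strongly convex. We therefore model SC-SC by adding $\frac\mu2\|z\|^2$ to both objectives, and $\mu=0$ gives C-C. The added term cancels in $R-R_S$.

**Algorithms.** Start at $z_0=0$. Round $k=0,\dots,K-1$ takes $y_k$ to $y_{k+1}$ by $T$ inner updates and then makes one outer update:

$$
y\leftarrow(1-\eta_y\mu)y-\eta_y\nabla_yg(x_k,y;\zeta),\qquad
x_{k+1}=(1-\eta_x\mu)x_k-\eta_x\nabla_xf(x_k,\hat y_k;\xi_{i_k}).
$$

The gradients are partial gradients, and each sample is drawn uniformly with replacement from its data set. SSGD has $T=1$ and $\hat y_k=y_k$. TSGD has $\hat y_k=y_{k+1}$. All results below hold for both algorithms and every $T$.

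**Definition 2 (Gap and On-average Argument Stability).** Let $z_K^{(i)}$ be the output when $\xi_i$ is replaced by an independent copy and all other randomness is kept. Set

$$
\mathrm{Gap}=\mathbb E[R(z_K)-R_S(z_K)],\qquad \beta=\frac1m\sum_{i=1}^m\mathbb E\|z_K-z_K^{(i)}\|.
$$

Let $\Gamma^*$ and $\beta^*$ be the suprema of $|\mathrm{Gap}|$ and $\beta$ over all dimensions, distributions and objectives satisfying Assumptions 1 and 2.

We use the notation

$$
a=\eta_xK,\quad b=\eta_yKT,\quad n=\min\{m,K\},\quad D=e^{-2\mu\max\{a,b\}},\quad c_0=10^{-6}D.
$$

The total step sizes $a,b>0$ are fixed, as are $L,\mu,\omega_f,\omega_g$. We assume $K\ge2\mu\max\{a,b\}$, so that $(1-\eta_x\mu)^K\ge D$ and $(1-\eta_y\mu)^{KT}\ge D$. Unless stated otherwise, constants and the meaning of "large" may depend on the fixed parameters and on a chosen radius $r$. They never depend on $m,K,T,d_1,d_2$.

## 3 Quantitative Relationship between Regularity and Generalization

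Joint convexity limits how fast a discrepancy at one level can create a discrepancy at the other.

**Lemma 1.** Let $\varphi$ be convex with gradient modulus $\omega$. If $\|x-x'\|\le X$ and $\|y-y'\|\le Y$, then

$$
-\langle x-x',\nabla_x\varphi(x,y)-\nabla_x\varphi(x',y')\rangle\le\min\{X,Y\}\,\omega(Y)\le\frac{2XY\omega(Y)}{X+Y}.
$$

Sustained growth requires both discrepancies to grow. This motivates the next definition.

**Definition 3 (Coupled Modulus).** For $r>0$, let

$$
\Omega(r)=\max_{\substack{X,Y>0\\X+Y=r}}\min\left\{\frac{aY\omega_f(Y)}X,\ \frac{bX\omega_g(X)}Y\right\},\qquad I(r)=\int_0^r\frac{ds}{\Omega(s)}\in(0,\infty].
$$

**Theorem 1.** Fix $r>0$.

(I) If $I(r)\ge40$, then

$$
\beta^*\le\frac nm\Big(2r+\frac C{\sqrt n}\Big),\qquad \Gamma^*\le\frac nm\Big(r\,\omega_f(r)+\frac C{\sqrt n}\Big).
$$

(II) If $I(r)\le c_0$, then for every large $K$ and every $m$ there is a problem of dimension $O(n\ln K)$ that satisfies Assumptions 1 and 2 and has

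$$
\beta\ge\frac nm\cdot\frac r{240},\qquad \mathrm{Gap}\ge\frac nm\cdot\frac{c_0}2\,r\,\omega_f(r).
$$

**Remark 1.** Up to constants, $I(r)$ is the fraction of the run needed to amplify an infinitesimal discrepancy to size $r$. The problem in (II) records the validation samples at a tiny scale and converts the record into a direction that overfits them. It then passes this direction back and forth between the levels, enlarging it each time. Its inner objective is deterministic, so more training data cannot help. The proofs are in Appendices A and B.

## 4 Stability and Generalization Analysis without Smoothness

### 4.1 Dimension-free Analysis

**Theorem 2.** Let $L=1$, $\omega_f(s)=\min\{s^{\alpha_f},2\}$ and $\omega_g(s)=\min\{s^{\alpha_g},2\}$, where $\alpha_f,\alpha_g\in[0,1]$ are not both $1$. Put

$$
\rho=\min\left\{\big(ab^{1+\alpha_f}\big)^{\frac1{2-\alpha_g(1+\alpha_f)}},\ \big(ba^{1+\alpha_g}\big)^{\frac1{2-\alpha_f(1+\alpha_g)}}\right\}.
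$$

Suppose that $\rho\le1$ and $\mu\max\{a,b\}\le1$. Then, for all large $n$,

$$
\beta^*\asymp\min\Big\{1,\frac Km\Big\}\,\rho,\qquad \Gamma^*\asymp\min\Big\{1,\frac Km\Big\}\,\rho^{1+\alpha_f}.
$$

The implied constants depend only on $\alpha_f$ and $\alpha_g$.

**Table 1.** Worst-case bounds for $a=b=\tau\le1$, $K\ge m$, large $m$, and $\alpha<1$. The last three rows do not depend on $m$.

| $(\alpha_f,\alpha_g)$ | Stability | Generalization gap | Source |
|---|---|---|---|
| $(1,1)$, SSGD | $O(1/m)$ | $O(1/m)$ | Zhang et al. (2024) |
| $(\alpha,1)$ | $\Theta\big(\tau^{\frac{2+\alpha}{1-\alpha}}\big)$ | $\Theta\big(\tau^{\frac{(1+\alpha)(2+\alpha)}{1-\alpha}}\big)$ | Theorem 2 |
| $(1,\alpha)$ | $\Theta\big(\tau^{\frac{2+\alpha}{1-\alpha}}\big)$ | $\Theta\big(\tau^{\frac{2(2+\alpha)}{1-\alpha}}\big)$ | Theorem 2 |
| $(\alpha,\alpha)$ | $\Theta\big(\tau^{\frac1{1-\alpha}}\big)$ | $\Theta\big(\tau^{\frac{1+\alpha}{1-\alpha}}\big)$ | Theorem 2 |

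**Remark 2.** Take $K=m$ and step size $\tau/K$. Theorem 2(II) of Zhang et al. (2024) allows this choice and gives a vanishing bound for smooth objectives. By the second row of Table 1, no Hölder version of that bound can vanish. In this sense the extension in their Remark 5 is impossible. Their Theorem 1(III), which assumes stability, is not contradicted. The third row shows that a smooth validation loss is not enough either.

**Theorem 3.** We have $\lim_{m\to\infty}\sup_{K,T}\Gamma^*=0$ if and only if $I(1)=\infty$. The same holds for $\beta^*$. The condition does not depend on $a$, $b$ or $\mu$. If $\omega_f(s)\asymp s\ln^{p_f}(1/s)$ and $\omega_g(s)\asymp s\ln^{p_g}(1/s)$ near zero, with $p_f,p_g\ge0$, it is equivalent to

$$
2\min\{p_f,p_g\}+\max\{p_f,p_g\}\le3.
$$

**Remark 3.** Regularity at one level partly compensates for roughness at the other. If one objective is smooth, the other may lose three logarithmic factors, and no more. Osgood's test applied to each gradient separately would allow only one.

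### 4.2 Dimension-dependent Analysis

**Theorem 4.** Let $K\ge m$.

(I) Under Assumptions 1 and 2, for any moduli,

$$
|\mathrm{Gap}|\le C\sqrt{\frac{d_1}m}\,\ln\frac{em}{d_1}\quad\text{if }d_1\le m,\qquad\quad |\mathrm{Gap}|\le C\Big(\frac{d_2}m\Big)^{1/6}\quad\text{if }d_2\le m.
$$

(II) Let $I(1)<\infty$, $\mu=0$ and $K\le m^2$, and let $m$ be large. For all $d_1,d_2\ge C\ln m$, some problem of these dimensions satisfies Assumptions 1 and 2 and has

$$
\mathrm{Gap}\ge\frac c{\ln^3m}\sqrt{\frac{\min\{d_1,d_2,m\}}m}.
$$

**Remark 4.** The gap vanishes if either level has dimension $o(m)$, however large the other is. When $C\ln m\le d_1\le\min\{d_2,m\}$, the two parts give the rate $\widetilde\Theta(\sqrt{d_1/m})$ for every pair of exponents in Theorem 2.

### 4.3 Analysis under Low Noise

The summary of rates in Zhang et al. (2024) assumes $\mathbb E R_S(z_K)=O(1/m)$. This assumption does not restore generalization.

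**Theorem 5.** Let $I(1)<\infty$ and $\mu=0$. For all large $m$ and all $K\ge9m\ln m$, some problem satisfying Assumptions 1 and 2 has

$$
\Pr[R_S(z_K)=0]\ge1-\frac1m,\qquad \mathbb E R_S(z_K)\le\frac Cm,\qquad R(z_K)\ge c>0\ \text{ surely}.
$$

Theorems 2 and 3 are proved in Appendix C, and Theorems 4 and 5 in Appendix D.

## 5 Conclusion

Dimension-free guarantees for SSGD and TSGD cannot be extended from smooth objectives to Hölder gradients, even under strong convexity. The coupled modulus determines exactly which relaxations are possible. Our results concern constant step sizes with fixed totals, and do not cover hypergradient methods. When $d_2$ is much smaller than $d_1$, the correct exponent of $d_2/m$ lies between $1/6$ and $1/2$ and remains open.

## Appendix A: Proof of the Upper Bound

**Proof of Lemma 1.** Write $z=(x,y)$ and $z'=(x',y')$. Since $\nabla_x\varphi(\cdot,y)$ is monotone, the left side is at most

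$$
-\langle x-x',\nabla_x\varphi(x',y)-\nabla_x\varphi(z')\rangle\le X\omega(Y).
$$

The bound $Y\omega(Y)$ follows by using convexity, then the modulus, then joint convexity:

$$
\begin{aligned}
\varphi(z)+\langle\nabla_x\varphi(z),x'-x\rangle\le\varphi(x',y)&\le\varphi(z')+\langle\nabla_y\varphi(z'),y-y'\rangle+Y\omega(Y)\\
&\le\varphi(z)-\langle\nabla_x\varphi(z'),x-x'\rangle+Y\omega(Y).\qquad\blacksquare
\end{aligned}
$$

Every modulus is continuous on $(0,\infty)$. In Definition 3, the first term increases with $Y$ and the second decreases. The maximum is therefore attained where they agree:

$$
aY^2\omega_f(Y)=bX^2\omega_g(X)=:h,\qquad \Omega(X+Y)=\frac h{XY}.\tag{2}
$$

Given $r$, let $h_0$ be the corresponding value of $h$. Let $X_j,Y_j$ solve (2) with $h=64^{-j}h_0$. Put $r_j=X_j+Y_j$ and $t_j=r_j/\Omega(r_j)$. Then $r_0=r$ and

$$
aY_j\omega_f(Y_j)=r_jX_j/t_j,\qquad bX_j\omega_g(X_j)=r_jY_j/t_j.\tag{3}
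$$

**Lemma 2.** The ratios $X_{j+1}/X_j$, $Y_{j+1}/Y_j$ and $r_{j+1}/r_j$ lie in $[1/8,1/4]$. Moreover, $\frac34\sum_{j\ge0}t_j\le I(r)\le4\sum_{j\ge0}t_j$.

*Proof.* By Definition 1, multiplying $h$ by $\theta\le1$ multiplies each of $X$ and $Y$ by a factor in $[\theta^{1/2},\theta^{1/3}]$. It therefore multiplies $\Omega$ by a factor in $[\theta^{1/3},1]$. So $\Omega$ lies between $\Omega(r_j)/4$ and $\Omega(r_j)$ on $[r_{j+1},r_j]$. This interval has length between $3r_j/4$ and $r_j$. ∎

**Proof of Theorem 1(I).** Always $\|x_k\|\le aL$ and $\|y_k\|\le bL$. Condition on the training set and the inner indices. Let $\bar z$ be the run that uses $\nabla_xR$ in the outer update. It is independent of $S$ and of the outer indices. Write $\delta x=x-\bar x$ and $\delta y=y-\bar y$.

*Step 1: one update.* Let $z_k'=(x_k,\hat y_k)$, and define $\bar z_k'$ likewise. Expanding the square gives

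$$
\|\delta x_{k+1}\|^2\le\|\delta x_k\|^2-2(1-\eta_x\mu)\eta_x\big\langle\delta x_k,\nabla_xf(z_k';\xi_{i_k})-\nabla_xf(\bar z_k';\xi_{i_k})\big\rangle+\nu_k+4\eta_x^2L^2,\tag{4}
$$

where $\nu_k=2(1-\eta_x\mu)\eta_x\langle\delta x_k,\nabla_xR(\bar z_k')-\nabla_xf(\bar z_k';\xi_{i_k})\rangle$. Inner updates satisfy the analogous inequality with no $\nu$ term.

Split $\nu_k$ by inserting $\nabla_xR_S(\bar z_k')$. The first part has absolute value at most $(C/K)\|\nabla R(\bar z_k')-\nabla R_S(\bar z_k')\|$, and this norm has mean at most $L/\sqrt m$. Given $S$, the second part is a martingale difference bounded by $C/K$. Let $Z$ be the largest absolute sum of $\nu_k$ over an interval of rounds. Doob's inequality gives $\mathbb EZ\le C/\sqrt n$.

*Step 2: crossing the scales.* By Lemma 2, there is a $J$ with $\sum_{j\le J}t_j>9$. We claim that $\|z_K-\bar z_K\|\le r$ whenever $K$ is large and $Z\le X_J^2/8$.

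List all inner and outer updates in order. Let $\theta_j$ be the first update after which $\|\delta x\|>X_j$ or $\|\delta y\|>Y_j$. If the claim fails, then $\theta_0$ exists. An update increases these norms by $O(1/K)$. Hence, for $j\le J$, we have $\|\delta x\|\le X_j/2$ and $\|\delta y\|\le Y_j/2$ just after $\theta_{j+1}$.

Suppose $(\theta_{j+1},\theta_j]$ contains $n_j$ outer updates. It then contains at most $(n_j+1)T$ inner updates. All their gradients are evaluated at points where $\|\delta x\|\le X_j$ and $\|\delta y\|\le Y_j$. If the exit at $\theta_j$ is through $x$, then (3), (4) and Lemma 1 give

$$
\frac34X_j^2\le\frac{4n_jX_j^2}{Kt_j}+Z+\frac{4a^2L^2}K.
$$

If the exit is through $y$, they give

$$
\frac34Y_j^2\le\frac{4(n_j+1)Y_j^2}{Kt_j}+\frac{4b^2L^2}K.
$$

In both cases $t_j\le8(n_j+1)/K$ for large $K$. Summing gives $\sum_{j\le J}t_j\le8(K+J+1)/K\le9$, a contradiction.

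Put $E=\|z_K-\bar z_K\|\le2(a+b)L$. Markov's inequality now gives $\Pr[E>r]\le C/\sqrt n$. Enlarging $C$ covers the remaining values of $K$.

*Step 3: stability and gap.* Let $U$ be the set of validation indices drawn, so $|U|\le n$. Replacing $\xi_i$ has no effect unless $i\in U$. Given the indices, $z_K^{(i)}$ has the same law as $z_K$. Thus $\beta\le2(n/m)\mathbb EE$. Samples outside $U$ are independent of the output, so

$$
\mathrm{Gap}=\frac1m\,\mathbb E\sum_{i\in U}\big[R(z_K)-f(z_K;\xi_i)\big].\tag{5}
$$

Expand $R$ and $f$ to first order at $\bar z_K$. The constant terms have mean zero. The linear terms contribute at most $C\sqrt n/m$, because $\sum_{i\in U}(\nabla R(\bar z_K)-\nabla f(\bar z_K;\xi_i))$ has mean norm at most $L\sqrt n$. Both remainders lie in $[0,E\omega_f(E)]$, so they contribute at most $(n/m)\mathbb E[E\omega_f(E)]$. Step 2 completes the proof. ∎

## Appendix B: Proof of the Lower Bound

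For $\delta>0$, define the Huber ramp

$$
H_\delta(s)=\int_{-\infty}^s\min\{1,\max\{0,t/\delta\}\}\,dt.
$$

For a nonempty closed convex set $\mathcal C$, the function $H_\delta(\operatorname{dist}(\cdot,\mathcal C))$ is a Moreau envelope of the distance. It is therefore convex and $1$-Lipschitz, with a $1/\delta$-Lipschitz gradient. To check moduli we use

$$
\omega(s)\ge\omega(\delta)\min\{1,s/\delta\}.\tag{6}
$$

A *$\theta$-code* is a family of unit vectors $u_B\in\mathbb R^d$, indexed by $B\subseteq[N]$, with $\langle u_B,u_{B'}\rangle\le\theta$ for $B\ne B'$. One exists with $d=\lceil3N/\theta^2\rceil$. Indeed, for normalized random sign vectors, Hoeffding's inequality shows that each pair fails with probability at most $e^{-d\theta^2/2}<4^{-N}$.

**Lemma 3 (Memorization).** Let $I(r)\le c_0$ and let $K$ be large. Take integers $1\le k_0\le K/4$, $2\le N\le K$ and $q\ge1$, with $q=1$ if $\mu>0$. Take any unit vectors $u_B\in\mathbb R^d$, $B\subseteq[N]$. Let $\xi$ be uniform on $[N]$, and let $A$ be the set of values drawn at least $q$ times in the first $k_0$ rounds. Choose a level, and put $P_0=X_0$ for the outer level or $P_0=Y_0$ for the inner level.

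There are nonnegative convex functions $f^0(z;\xi)$ and $g^0(z)$ in dimension $O(N+d\ln K)$, with gradient moduli $\omega_f/2$ and $\omega_g/2$, Lipschitz constants $\omega_f(r)/4$ and $\omega_g(r)/4$, and $f^0(0;\xi)\le(r+aL)\omega_f(r)$. For these functions, a block $w\in\mathbb R^d$ at the chosen level has the following properties.

(a) We have $w_k=s_ku_A$ for deterministic numbers $0=s_0\le\dots\le s_K$, and $s_K\ge P_0$.

(b) The only term of $f^0$ that depends on $\xi$ does not involve $w$. It vanishes at the output for every $\xi$.

(c) The update of $w$ is nonexpansive in $w$, and no other update depends on $w$.

(d) Suppose $\mu=0$ and the outer steps in rounds $k\ge2K/3$ are multiplied by arbitrary factors in $[0,1]$. Then still $w_K=su_A$ for some $s\ge P_0$.

*Proof.* The outer variable contains a clock $c\in\mathbb R$ and a record $p\in\mathbb R^N$. There are also blocks $w=w^0,w^1,\dots,w^J\in\mathbb R^d$, which alternate between the levels. Take the least $J\ge1$ such that $w^J$ is inner and $Y_J\le K^{-15}$. Then $J=O(\ln K)$. The functions $f^0$ and $g^0$ are sums of the terms below.

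*Step 1: clock and record.* Put

$$
\ell=\omega_f(r)/8,\qquad \bar c_k=\eta_x\ell\sum_{i<k}(1-\eta_x\mu)^i,\qquad \Delta=D\eta_x\ell.
$$

Then $\bar c_{k+1}-\bar c_k\ge\Delta\asymp1/K$. Include in $f^0$ the terms

$$
\ell\,H_r(r+2a\ell-c)+K^{-3}H_{K^{-2}}(\bar c_{k_0}-c-p_\xi).\tag{7}
$$

The second term pushes $c$ and $p_\xi$ by equal amounts. By induction, $p\ge0$, $\|p\|_1\le aK^{-3}$, $c_k=\bar c_k+\|p_k\|_1$, and the first ramp always has slope $1$.

For $k<k_0$, the second ramp has argument at least $\Delta-2aK^{-3}\ge K^{-2}$. It thus adds exactly $aK^{-4}$ to the coordinate of $p$ that was drawn. For $k\ge k_0$, it vanishes for every $\xi$. This proves (b).

Set $\vartheta=(q-1+D/2)aK^{-4}$. Recall that either $D=1$ or $q=1$. For all $k\ge k_0$ we therefore have

$$
p_i-\vartheta\ge K^{-5}\quad(i\in A),\qquad p_i-\vartheta\le-K^{-5}\quad(i\notin A).
$$

*Step 2: decoder.* For $B\subseteq[N]$, define the affine function

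$$
\phi_B=c-\bar c_{k_0}+\frac\Delta2+\sum_{i\in B}(p_i-\vartheta)-K^{-6}\langle u_B,w^J\rangle.
$$

Include in $g^0$ the Moreau envelope of $\max\{0,\max_B\phi_B\}$ with parameter $K^{-7}$, multiplied by $K^{-8}$.

Recall that $\|w^J\|\le bL$. Before round $k_0$, every $\phi_B$ is at most $-\Delta/4$. From round $k_0$ on, $\phi_A$ exceeds zero and every other $\phi_B$ by at least $K^{-5}/2$.

Each piece has squared gradient norm at most $2K$. A step of size $K^{-7}$ along the negative gradient of the leading piece changes its lead by at most $4K^{-6}$, so that piece still leads. The point reached is thus the proximal point, and the envelope has the gradient of the leading piece.

It follows that $w^J=0$ before round $k_0$. Afterwards $w^J=su_A$, and each inner update acts as $s\mapsto(1-\eta_y\mu)s+\eta_yK^{-14}$. This amplitude is deterministic and nondecreasing. After $\lceil K/8\rceil$ rounds it is at least $DbK^{-14}/8\ge Y_J$.

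*Step 3: amplifier.* Define

$$
(P_j,Q_j,a_j,\omega_j)=\begin{cases}(X_j,Y_j,a,\omega_f)&\text{if $w^j$ is outer},\\(Y_j,X_j,b,\omega_g)&\text{if $w^j$ is inner}.\end{cases}
$$

By Lemma 2, $Q_j/8\le P_{j+1}\le Q_j/4$. Put

$$
t_j'=K^{-1/2}+\sum_{i\le j}\Big(\frac34\Big)^{j-i}t_i,\qquad \kappa_j=\frac{P_{j+1}}{2r_j},\qquad v_j=\frac{\omega_j(Q_j)\,t_j}{100\,t_j'}=\frac{r_jP_j}{100\,a_jQ_jt_j'}.
$$

The last equality is (3). Lemma 2 and the bounds $t_j'\ge t_j$ and $t_{j+1}'\ge\frac34t_j'$ give, for large $K$,

$$
\sum_{j<J}t_j'\le6c_0,\qquad v_j\le\frac{\omega_j(Q_j)}{100},\qquad v_{j+2}\le\frac49v_j,\qquad \frac{P_j}{1600\,a_jt_j'}\le v_j\kappa_j\le\frac{P_j}{800\,a_jt_j'}.\tag{8}
$$

For each $j<J$, add the convex term

$$
v_j\,H_{P_{j+1}}\big(\|w^{j+1}-\kappa_jw^j\|\big)\tag{9}
$$

to the objective of the level that contains $w^j$. This term moves $w^j$. It does not move $w^{j+1}$, which is updated with the other objective.

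Let $\eta\le a_j/K$ be the step size of $w^j$. By (8),

$$
\eta\mu+\eta v_j\kappa_j^2/P_{j+1}\le\tfrac12+K^{-1/2}\le1.\tag{10}
$$

So the update of $w^j$ is a gradient step on a convex function, with step size at most the inverse smoothness. It is nonexpansive, which proves (c).

If $w^j=su_A$ and $w^{j+1}=s'u_A$, the update keeps $w^j$ on this line and acts as

$$
s\mapsto(1-\eta\mu)s+\eta v_j\kappa_j\operatorname{clip}_{[-1,1]}\Big(\frac{s'-\kappa_js}{P_{j+1}}\Big).\tag{11}
$$

By (10), this map is nondecreasing in both $s$ and $s'$. It vanishes at $s=s'=0$. Downward induction on $j$ shows that every amplitude is deterministic, nonnegative and nondecreasing in time.

Suppose $s'\ge P_{j+1}$ and $s\le P_j$. The clipped value is then at least $1/2$. Also $\mu a_jt_j'\le6\cdot10^{-6}$, because $\mu a_jD\le1$. By (8), the update increases $s$ by at least $\eta P_j/(6400\,a_jt_j')$. The step sizes of one round sum to $a_j/K$, so $s$ reaches $P_j$ within $6400Kt_j'+2$ rounds. By monotonicity of (11), it then stays at least $P_j$.

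These waiting times sum to at most $K/8$. All blocks therefore reach their thresholds before round $2K/3$, which proves (a).

For (d), the shortened steps do not decrease the clock, so the record and the decoder are unaffected. The map (11) with a smaller $\eta$ still preserves $s\ge P_j$.

*Step 4: regularity.* Within one objective, the terms (9) involve disjoint pairs of blocks. Term $j$ has gradient norm at most $2v_j$, and its gradient is $(16v_j/Q_j)$-Lipschitz. Consider two points at distance $\delta$, and let $\omega$ be the modulus of this objective.

- For $Q_j\ge\delta$, we have $16v_j/Q_j\le0.16\,\omega(\delta)/\delta$. By disjointness, these terms together change the gradient by at most $0.16\,\omega(\delta)$.
- The terms with $Q_j<\delta$ change it by at most $\sum4v_j\le0.08\,\omega(\delta)$, by the geometric decay in (8).

The sum of the terms (9) in this objective is also $0.04\,\omega(r)$-Lipschitz. The clock term is $\omega_f(r)/8$-Lipschitz and has gradient modulus $\omega_f/8$, by (6). The record and decoder terms have gradients that are bounded by $O(1/K)$ and are $O(1/K)$-Lipschitz, so (6) makes them negligible. Adding these bounds gives the stated moduli and Lipschitz constants. Only (7) contributes to $f^0(0;\xi)$, which gives the remaining bound. ∎

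**Proof of Theorem 1(II).** Apply Lemma 3 with $k_0=\min\{m,\lfloor K/4\rfloor\}\ge n/5$, $N=2k_0$, $q=1$ and a $\frac18$-code. Choose the level with $P_0\ge r/2$, and write $\sigma=s_K\ge r/2$.

Add a second outer clock $c'$, driven by a copy of the first term of (7). With $v=D\ell/1000$, add to the outer objective the test loss

$$
\psi(z;\xi)=vH_{r/4}\big(\operatorname{dist}((w,c'),\mathcal C_\xi)\big),
$$

where

$$
\mathcal C_\xi=\{(w,c'):\ \langle u_B,w\rangle+c'-\bar c_K\le\sigma/4\ \text{ for all }B\not\ni\xi\}.
$$

Assumptions 1 and 2 hold by (6).

*The test loss barely changes the run.* Without $\psi$, we would have $(w_k,c_k')=(s_ku_A,\bar c_k)$. Let $e_k$ be the distance of the actual pair from this one. By (c), no other coordinate is affected. The update of $(w,c')$ without $\psi$ is nonexpansive for large $K$. So $e_k$ increases only in rounds where $\nabla\psi\ne0$, and then by at most $\eta_xv$.

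While $e_k\le\sigma/2$, such a round requires $(K-k)\Delta\le\bar c_K-\bar c_k<2\sigma$. There are at most $2\sigma/\Delta$ such rounds. By induction,

$$
e_K\le2\sigma\eta_xv/\Delta=\sigma/500.
$$

*The output overfits.* Consider first the point $(\sigma u_A,\bar c_K)$. If $\xi\in A$, it lies in $\mathcal C_\xi$, so $\psi=0$. If $\xi\notin A$, it violates the constraint $B=A$ by $3\sigma/4$. Its distance to $\mathcal C_\xi$ is then at least $\sigma/2$, so $\psi\ge v(\sigma/2-r/8)\ge v\sigma/4$. Since $|A|\le N/2$, the population value of $\psi$ at this point is at least $v\sigma/8$.

By (b), only $\psi$ contributes to (5). Replacing the output by $(\sigma u_A,\bar c_K)$ changes each summand by at most $v\sigma/250$. Let $U_0$ be the set of indices drawn in the first $k_0$ rounds. After the replacement, each $i\in U_0$ contributes at least $v\sigma/8$. The other indices contribute zero in expectation, because $A$ does not depend on their samples. Finally, $\mathbb E|U_0|=m(1-(1-1/m)^{k_0})\ge k_0/2$. Hence

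$$
\mathrm{Gap}\ge\frac{v\sigma}m\Big(\frac{k_0}{16}-\frac n{250}\Big)\ge\frac nm\cdot\frac{v\sigma}{120}\ge\frac nm\cdot\frac{c_0}2\,r\,\omega_f(r).
$$

Exchanging each $\xi_i$ with its copy gives

$$
\mathrm{Gap}=\frac1m\sum_i\mathbb E\big[\psi(z_K^{(i)};\xi_i)-\psi(z_K;\xi_i)\big]\le v\beta.
$$

Thus $\beta\ge(n/m)\,\sigma/120\ge(n/m)\,r/240$. ∎

## Appendix C: Proofs of Theorems 2 and 3

**Proof of Theorem 2.** First ignore the truncation at $2$. Put $F=as^{\alpha_f}$ and $G=bs^{\alpha_g}$. At radius $s$, equation (2) reads

$$
F\,(Y/s)^{2+\alpha_f}=G\,(X/s)^{2+\alpha_g}.
$$

If $F\ge G$, this forces $X\ge s/3$. Then $Y/s\asymp(G/F)^{1/(2+\alpha_f)}$, and

$$
\Omega(s)\asymp(FG^{1+\alpha_f})^{\frac1{2+\alpha_f}}\le\sqrt{FG}\le(GF^{1+\alpha_g})^{\frac1{2+\alpha_g}}.
$$

The case $G\ge F$ is symmetric. So $\Omega(s)$ is always comparable to the smaller of the two weighted means.

Let $\rho_1,\rho_2$ be the two terms in the definition of $\rho$, and put

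$$
\gamma_1=\frac{2-\alpha_g(1+\alpha_f)}{2+\alpha_f}>0,\qquad \gamma_2=\frac{2-\alpha_f(1+\alpha_g)}{2+\alpha_g}>0.
$$

Then $s/\Omega(s)\asymp\max_i(s/\rho_i)^{\gamma_i}$, and hence $I(r)\asymp\max_i(r/\rho_i)^{\gamma_i}$. Since $D\ge e^{-2}$, we get $I(c\rho)\le c_0$ and $I(C\rho)\ge40$ for constants $c\le1\le C$ depending only on the exponents.

Truncation leaves $\Omega$ unchanged on $(0,1]$ and can only decrease it elsewhere, so both inequalities survive. Apply Theorem 1 at these two radii. ∎

**Proof of Theorem 3.** If $I(1)=\infty$, Theorem 1(I) applies to every $r$. It gives $\beta^*\le2r+C/\sqrt m$ and $\Gamma^*\le2Lr+C/\sqrt m$, uniformly in $K$ and $T$. Let $m\to\infty$ and then $r\to0$.

If $I(1)<\infty$, then $I(r)\le c_0$ for some $r>0$. Theorem 1(II) with $K=m$ gives positive lower bounds independent of $m$.

Changing $a$ or $b$ changes $\Omega$ by a bounded factor, and $\Omega$ does not involve $\mu$.

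For the logarithmic moduli, put $\Lambda=\ln(1/h)$. By (2), $X\asymp h^{1/3}\Lambda^{-p_g/3}$ and $Y\asymp h^{1/3}\Lambda^{-p_f/3}$. With $s=X+Y$,

$$
\frac s{\Omega(s)}=\frac{sXY}h\asymp\Big(\ln\frac1s\Big)^{-(p_f+p_g+\min\{p_f,p_g\})/3}.
$$

So $I(1)=\infty$ exactly when $p_f+p_g+\min\{p_f,p_g\}\le3$. ∎

## Appendix D: Proofs of Theorems 4 and 5

**Proof of Theorem 4(I).** Each level moves by $O(1/K)$ per round. For $\delta\le1$, such paths in $\mathbb R^d$ starting at zero have a sup-norm $\delta$-net of size $\exp(Cd/\delta)$. To build it, use $O(1/\delta)$ checkpoints, and choose each checkpoint from a net of $C^d$ points in a ball of radius $O(\delta)$ around the previous one.

*Small $d_1$.* Condition on the training set and the inner indices. Let $\mathcal Z$ be the set of all possible outputs, which does not depend on $S$. Consider two runs whose outer paths stay within $\delta\le1$ of each other. Lemma 1 and the inner version of (4) give

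$$
\|y_K-y_K'\|^2\le4bL\delta+4b^2L^2/K.
$$

Since $K\ge m$, the set $\mathcal Z$ is covered by $\exp(Cd_1/\epsilon^2)$ balls of radius $C\epsilon$ for each $\epsilon\in[m^{-1/2},1]$. Symmetrization and Dudley's entropy bound, truncated at $\epsilon_0=\sqrt{d_1/m}$, give

$$
|\mathrm{Gap}|\le C\epsilon_0+\frac C{\sqrt m}\int_{\epsilon_0}^1\frac{\sqrt{d_1}}\epsilon\,d\epsilon\le C\sqrt{\frac{d_1}m}\,\ln\frac{em}{d_1}.
$$

*Small $d_2$.* Take a $\delta$-net of inner paths, with $\delta=(d_2/m)^{1/3}$. For each path $\pi$ in the net, let $\bar x^\pi$ be the deterministic outer run that uses $\nabla_xR$ and the inner path $\pi$. Inequality (4) holds with this reference run and corresponding noise terms $\nu_k^\pi$. For a path $\pi$ within $\delta$ of the actual inner path, Lemma 1 gives

$$
\|x_K-\bar x_K^\pi\|^2\le C(\delta+1/K)+\max_{\pi'}\sum_k\nu_k^{\pi'}.
$$

Split each noise sum as in Appendix A. The first part is bounded by a function of $S$ with mean $O(m^{-1/2})$ and bounded differences $O(1/m)$. The second is a martingale with increments $O(1/K)$. By the McDiarmid and Azuma inequalities, the maximum has mean at most $C\sqrt{d_2/(\delta m)}=C\delta$.

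The output is therefore within expected distance $C\sqrt\delta$ of a fixed bounded set of $\exp(Cd_2/\delta)$ points. On that set, Hoeffding's inequality applied to $f(z;\xi)-f(0;\xi)$ bounds the expected maximum of $R-R_S$, and of $R_S-R$, by $C\delta$. Hence $|\mathrm{Gap}|\le C\sqrt\delta$. ∎

The last two proofs place $w$ at the inner level and use the test loss

$$
\psi_t(w;\xi)=\frac{\omega_f(1)}8\,H_1\Big(\operatorname{dist}\big(w,\{w':\langle u_B,w'\rangle\le t/4\ \text{ for all }B\not\ni\xi\}\big)\Big).
$$

It is $L/4$-Lipschitz with gradient modulus $\omega_f/4$. It does not involve $x$, so adding it to $f$ does not change the run.

**Proof of Theorem 4(II).** Fix $r$ with $I(r)\le c_0$. Apply Lemma 3 with a $\frac18$-code, $k_0=\lfloor m/4\rfloor$, $2\le N\le k_0/2$ and $q=\lfloor k_0/N\rfloor+1$. Let $f=f^0+\psi_{s_K}$ and $g=g^0$.

At the output, the distance in the test loss is $0$ for $\xi\in A$. It is exactly $3s_K/4$ for $\xi\notin A$, because $s_Ku_A/4$ satisfies every constraint. So the test loss equals $V\mathbf 1\{\xi\notin A\}$, where $V$ is deterministic and bounded below by a positive constant.

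Let $M_i$ be the number of times index $i$ is drawn in the first $k_0$ rounds, and let $M=\max_iM_i$. Put $\chi_i=\mathbf 1\{\xi_i=1\}-1/N$ and $W=\sum_iM_i\chi_i$. Then $1\in A$ if and only if $W>0$. By symmetry among the $N$ values,

$$
\mathrm{Gap}=\frac{VN}m\sum_i\mathbb E\big[\chi_i\mathbf 1\{W>0\}\big].
$$

Condition on the $M_i$. Each summand is nonnegative, because the indicator is nondecreasing in $\chi_i$. So the sum is at least $\mathbb E[W\mathbf 1\{W>0\}]/M=\mathbb E|W|/(2M)$. Moreover,

$$
\mathbb EW^2\ge\frac{k_0}{2N}\ge1,\qquad \mathbb EW^4\le3(\mathbb EW^2)^2+M^2\,\mathbb EW^2\le4M^2(\mathbb EW^2)^2.
$$

Hölder's inequality gives

$$
\mathbb E|W|\ge\frac{(\mathbb EW^2)^{3/2}}{(\mathbb EW^4)^{1/2}}\ge\frac1{2M}\sqrt{\frac{k_0}{2N}}.
$$

A union bound gives $\Pr[M\ge j]\le m4^{-j}$, so $M\le2\ln m$ with probability at least $1/2$. Thus $\mathrm{Gap}\ge c\sqrt{N/m}/\ln^2m$.

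The construction has dimension $O(N\ln m)$. Take $N$ of order $\min\{d_1,d_2,m\}/\ln m$, and pad both levels with unused coordinates. ∎

**Proof of Theorem 5.** We switch off $f^0$ near the end of the run, so that only the test loss remains.

*Parameters.* Put $\ell'=\omega_g(1)/8$ and $\delta=b\ell'/12$. Make the following choices in order.

1. Choose $\lambda\in(0,L/4]$ with $2\lambda\min\{1,2s/\delta\}\le\omega_f(s)/4$ for all $s$. This is possible by (6).
2. Choose $\epsilon\in(0,1]$ with $\epsilon\,\omega_f(1)\le\lambda$ and $\epsilon\,\omega_f(1)\big(1+(2a+b)L\big)\le2\delta\lambda$.
3. Choose $r\le1$ with $I(r)\le c_0$ for the pair of moduli $(\epsilon\omega_f,\omega_g)$. This is possible because their coupled modulus is at least $\epsilon\Omega$.

Apply Lemma 3 to this pair, with $k_0=\lfloor K/4\rfloor$, $N=2m$, $q=1$ and a $\frac{Y_0}{4bL}$-code. Then $f^0$ is $\lambda$-Lipschitz, and $f^0\le2\delta\lambda$ on the ball $\|z\|\le(a+b)L$.

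*The switch.* Add an inner clock $c''$ by setting $g=g^0+\ell'H_1(1+2b\ell'-c'')$. Then $c_k''=b\ell'k/K$. Define

$$
f=\lambda H_\delta\big(f^0/\lambda+b\ell'-2\delta-c''\big)+\psi_{Y_0}.
$$

The first term is convex, since $H_\delta$ is convex and nondecreasing. It is $2\lambda$-Lipschitz. Over a distance $s$, its gradient changes by at most $\epsilon\omega_f(s)/2+2\lambda\min\{1,2s/\delta\}$. So Assumptions 1 and 2 hold.

While $c''\le\frac34b\ell'$, the ramp has slope $1$ and $\nabla_xf=\nabla_xf^0$. This covers all rounds $k<2K/3$. Afterwards, the outer steps are multiplied by factors in $[0,1]$. Lemma 3(d) gives $w_K=su_A$ with $Y_0\le s\le bL$. At the output $c''=b\ell'$, so the first term of $f$ is zero.

*The risks.* If $\xi\in A$, then $\langle u_B,w_K\rangle\le Y_0/4$ for all $B\not\ni\xi$, so $f(z_K;\xi)=0$. If $\xi\notin A$, then $f(z_K;\xi)\ge\omega_f(1)H_1(3Y_0/4)/8$. Since $|A|\le m=N/2$, we get $R(z_K)\ge c$.

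Finally, $k_0\ge2m\ln m$. With probability at least $1-1/m$, every validation index is therefore drawn in the first $k_0$ rounds, and then $R_S(z_K)=0$. In every case $R_S(z_K)\le bL^2/4$. Hence $\mathbb ER_S(z_K)\le C/m$. ∎
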